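# A REVOLVING DOOR CRITERION FOR CAUSAL EFFECTS OF JOINT INTERVENTIONS ON RANDOMLY REVIEWED PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a necessary and sufficient graphical criterion for identifying the effect of a joint intervention on finite-level processes that are reviewed at random times. We assume that all reviews are recorded, that every decision has a positive and bounded rate, that reviews act only through the levels they set, and that mechanisms depend continuously on time and on the past. Hidden, time-varying covariates may affect the review times, the decisions and the outcome, and may respond to earlier treatment. If the rate at which a process is reviewed does not depend on its own current level, or does not depend on hidden variables, then observing the process can replace an experiment on it. An effect is identifiable if and only if such processes break every hedge of the diagram. For one confounded treatment of the first kind, with Lipschitz mechanisms and rates bounded away from zero, the minimax error from $N$ units is $\exp\{-\Theta(\sqrt{\log N})\}$ for the mean outcome of any plan that leaves the starting level.

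*Key Words and Phrases:* causal diagram, continuous time, hedge, hidden confounding, minimax rate, revolving door criterion.

## 1. Introduction

This paper asks when the effect of a sequence of treatment decisions can be evaluated from nonexperimental data, if the decisions are made at random times instead of at fixed stages.

Consider the production process in Figure 1.

```
X1 ───> Z ───> Y          X1 <──> X2
        │      ^          X1 <──> Y
        v      │          X2 <──> Y
        X2 ────┘
```
Figure 1. A process diagram

Here $X_1$ and $X_2$ are machine settings, $Z$ is an intermediate process, and $Y$ is the final quality. From time to time an operator reviews a setting and either changes it or leaves it alone. The bidirected edges represent unrecorded factors, such as tool wear. These may affect when the operator comes, what the operator decides, and $Y$. We have the log of all reviews and the value of $Y$ for many runs. We want the distribution of $Y$ when both settings follow a prescribed plan.

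For decisions at fixed stages, Pearl and Robins [10] gave a sequential back door criterion, and Kuroki and Miyakawa [9] gave the extended front door and mixed door criteria. Building on Tian and Pearl [15], Shpitser and Pearl [14] and Huang and Valtorta [7] completed that theory: an effect is identifiable exactly when the diagram has no *hedge*. In Figure 1, $\{X_2,Y\}$ is a hedge. Hedges can be broken by experiments (Bareinboim and Pearl [3], Akbari, Etesami and Kiyavash [2]).

In continuous time, Ryalen, Stensrud and Røysland [13] identify effects under exchangeability conditions, and Røysland et al. [12] give graphical conditions under which hidden processes can be ignored. Approaches that admit hidden confounding use instruments [11], a hidden state that can be reconstructed from the observations [18], or proportional hazards with time-constant heterogeneity [1].

We show that the review log itself can break a hedge. In our model, levels are finite and every decision has a positive, bounded rate. A review acts only through the level it sets. Mechanisms vary continuously in time, and a very short stay at another level has little effect. Call a process *revolving* if its review rate is free of its own current level, or free of hidden variables. In the first case both the timing and the content of every decision may be confounded. Within this model we prove three results.

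1. A revolving process can be removed from the likelihood, as if it had been set experimentally (Theorem 2).
2. The effect of a joint intervention is identifiable if and only if every hedge is broken by a revolving process (Theorem 3). The diagram may have feedback, and the test takes polynomial time. In Figure 1 the condition is that $X_2$ be revolving.
3. For one confounded treatment whose review rate is free of its current level, under Lipschitz conditions and fixed bounds on the rates, the minimax error for a plan that leaves the starting level is $\exp\{-\Theta(\sqrt{\log N})\}$ (Theorem 4). Uniformly consistent estimation is thus possible, but not at a polynomial rate.

The argument uses runs in which several reviews occur in quick succession and return the process to its former level. Such a burst leaves the system undisturbed, but its frequency carries information about the hidden decision rates. Bursts reveal only products of rates around closed walks. A Perron–Frobenius argument then recovers the individual rates.

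Several ingredients have precedents. Repeated transitions reveal a mixing distribution in Diaconis and Freedman [5], and repeated treatments within a unit are used against confounding by Weinstein and Blei [17]. Products of rates around closed walks appear as short-time invariants in Conforti and Léonard [4]. Our use of rare records resembles identification at infinity (Heckman [6]). Our counterexamples adapt the parity construction of [14].

## 2. Process diagram and intervention: Preliminaries

### 2.1. Process diagram

Let $V$ be a finite set of processes on $[0,\tau]$, and let $Y$ be a real outcome. Each $r\in V$ has a finite set $S_r$ of at least two levels and a fixed starting level. A *state* $v$ lists the levels of all processes. A *path* $x$ is a right-continuous, state-valued step function on $[0,\tau)$. The distance $d(x,x')$ is the total time during which $x$ and $x'$ differ. Graph terminology is collected in the Appendix.

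**DEFINITION 1.** (*Process diagram and model*)

A process diagram $G$ is a graph on $V\cup\{Y\}$ with arrows and bidirected edges, in which no arrow leaves $Y$. Directed cycles are allowed. A model for $G$ has hidden random elements $U_r$, $r\in V\cup\{Y\}$, and satisfies the following conditions.

1. If $A$ and $A'$ are disjoint and no bidirected edge joins them, then $(U_r)_{r\in A}$ and $(U_r)_{r\in A'}$ are independent.
2. Given the hidden variables, the current state $v$ and the path $x$, a review that sets $r$ to level $b$ occurs at time $t$ with rate $q_r(b|t,v,x,U_r)$. The case $b=v_r$ is included. The rate is jointly measurable, positive and bounded by a constant. It depends on $v$ only through the levels of $r$ and its parents, and on $x$ only through their paths before $t$.
3. Given the hidden variables and all reviews, the distribution of $Y$ depends only on $U_Y$ and the paths of its parents. For continuous $\psi:\mathbb R\to[0,1]$, write $m(x,U_Y)$ for the conditional mean of $\psi(Y)$.
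4. The rates and $m$ are continuous in probability as functions of $(t,x)$. □

We usually omit $U_r$ from the notation. The *review rate* of $r$ is
$$\nu_r(t,v,x)=\sum_b q_r(b|t,v,x).$$

No Markov property or stationarity is assumed, and the dependence of the rates on current levels is arbitrary. Hidden covariates affected by treatment are included. For example, let a hidden covariate jump at bounded rates that depend on the current treatment, and generate it from a marked Poisson clock contained in the hidden variables. Two treatment paths give the same covariate path unless the clock rings while they differ. This has probability $O(d(x,x'))$, in agreement with condition 4.

### 2.2. Causal effect of joint intervention

A *record* is a finite sequence $\omega=(t_k,r_k,b_k)_{k=1}^n$ with $0\le t_1\le\dots\le t_n\le\tau$. Its $k$-th review sets $r_k$ to $b_k$ at time $t_k$. Ties are allowed. Let $v^k$ be the state after $k$ reviews and $x_\omega$ the resulting path. Put $t_0=0$, $t_{n+1}=\tau$, $L_Y(\omega)=m(x_\omega)$, and
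$$L_r(\omega)=\prod_{k:\,r_k=r}q_r(b_k|t_k,v^{k-1},x_\omega)\,\exp\Big\{-\sum_{k=0}^n\int_{t_k}^{t_{k+1}}\nu_r(t,v^k,x_\omega)\,dt\Big\}. \tag{2.1}$$

We use the likelihood formula for point processes (Jacod [8]). For $T\subset V$, given the hidden variables and prescribed paths outside $T$, the product $\prod_{r\in T}L_r$ is the probability density of the record of $T$. The reference measure is Lebesgue measure for times and counting measure for labels. For $T\subset V\cup\{Y\}$ define
$$Q[T](\omega)=E\prod_{r\in T}L_r(\omega). \tag{2.2}$$

**DEFINITION 2.** (*Causal effect of joint intervention*)

A plan $\check x$ prescribes the paths of a set $X\subset V$. Let $\omega_0$ be a record of $X$ that produces them. The causal effect of the plan is the distribution given by
$$E[\psi(Y)|\check x]=\int Q[(V\setminus X)\cup\{Y\}](\omega_0\cup\omega')\,d\omega', \tag{2.3}$$
where $\omega'$ ranges over the records of $V\setminus X$. □

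We observe the record and $Y$. A quantity is *identifiable* if it is the same in any two models with the same observed distribution. For $Q[T]$, this is required for all $\omega$ and $\psi$.

For a fixed sequence of labels, $Q[T]$ is continuous in the times, by condition 4 and bounded convergence. Also, $Q[V\cup\{Y\}]$ is the density of the observed measure $E[\psi(Y);\ \text{record}\in d\omega]$. Hence $Q[V\cup\{Y\}]$ is identifiable at every record, including records with ties.

### 2.3. Inference rules

The two operations of Tian and Pearl [15] carry over to this setting.

**THEOREM 1.** (*Inference rules*)

Suppose $Q[T]$ is identifiable.

- Rule 1. If $A\subset T$ and no arrow points from $T\setminus A$ into $A$, then $Q[A]$ is identifiable.
- Rule 2. If $T$ is the disjoint union of $T_1$ and $T_2$, and no bidirected edge joins them, then $Q[T]=Q[T_1]Q[T_2]$ and both factors are identifiable. □

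**PROOF.** For Rule 1, integrate out the records of $T\setminus A$, taking $\psi=1$ if $Y\in T\setminus A$. The factors belonging to $A$ do not involve these records, and the other factors integrate to one.

The product formula in Rule 2 follows from condition 1. Assume first that $Y\notin T$. For a record $\omega$ on $[0,t]$, define $Q_t[T](\omega)$ by replacing $\tau$ with $t$. It is the integral of $Q[T]$ over the later reviews of $T$, so it is identifiable. Appending a review $(t,r,b)$ with $r\in T_1$ leaves $Q_t[T_2]$ unchanged. Therefore
$$\bar q_r(b|t,\omega):=\frac{Q_t[T_1](\omega,(t,r,b))}{Q_t[T_1](\omega)}=\frac{Q_t[T](\omega,(t,r,b))}{Q_t[T](\omega)}$$
is identifiable.

Along a record, $Q_t[T_1]$ starts at one. It is multiplied by $\bar q_r$ at each review of a process $r\in T_1$ and is unchanged at other reviews. Between reviews its logarithmic derivative is $-\sum_{r\in T_1}\sum_b\bar q_r$, by (2.1). This determines $Q[T_1]$, and likewise $Q[T_2]$.

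If $Y\in T_1$, say, apply this case to $T\setminus\{Y\}$, using Rule 1. It gives $Q[T_2]>0$, and then $Q[T_1]=Q[T]/Q[T_2]$. Q.E.D.

**DEFINITION 3.** (*Hedge*)

Let $D$ be the set of ancestors of $Y$ after $X$ is deleted from $G$. A hedge relative to $(X,Y)$ is a pair $(F,C)$ satisfying the following conditions.

1. $C$ is a district of $G[D]$, and $F\supsetneq C$.
2. $G[F]$ is connected by bidirected edges.
3. Every vertex of $F$ has a directed path to $C$ in $G[F]$. □

The set $F\setminus C$ always meets $X$. Otherwise condition 3 would give $F\subset D$, and condition 2 would give $F=C$.

## 3. New identifiability criterion for joint intervention

### 3.1. The revolving door

**DEFINITION 4.** (*Revolving process*)

A process $r$ is revolving if the diagram is marked with one of the following restrictions, which all models are then required to satisfy.

(a) The review rate $\nu_r$ does not depend on the current level $v_r$.

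(b) The review rate $\nu_r$ does not depend on $U_r$. □

Neither condition restricts the decision probabilities $q_r/\nu_r$. Under (a), the review rate may still depend on hidden variables and on the past path of $r$. It just does not react instantaneously when $r$ is changed.

**THEOREM 2.** (*Revolving door rule*)

If $Q[T]$ is identifiable and $r\in T$ is revolving, then $Q[T\setminus\{r\}]$ is identifiable. □

**PROOF.** Take two models with the same observed distribution. In case (b) they have the same review rate for $r$, because
$$\nu_r(t,v,x)=\sum_b Q_t[V](\omega',(t,r,b))\big/Q_t[V](\omega').$$
Here $\omega'$ is any record that follows $x$ before $t$ and reaches the state $v$ by reviews at time $t$.

Fix a record $\omega$. On the disjoint union of the two probability spaces, define a finite signed measure $\sigma$ with density $\prod_{s\in T\setminus\{r\}}L_s(\omega)$ on the first space, and minus the corresponding product on the second. We must show that $\int d\sigma=0$.

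*Step 1: Bursts.* A *position* in $\omega$ is a pair $(k,t)$ with $t_k\le t\le t_{k+1}$. At this position let $a=v^k_r$. Write $q_{bb'}$ for the rate of setting $r$ to $b'$ at time $t$, with path $x_\omega$, when $r$ is at $b$ and the other levels are those of $v^k$.

Insert at this position $l$ consecutive reviews of $r$, all at time $t$, with levels $a_1,\dots,a_{l-1},a$. The path does not change, and neither does the state at any other review. Hence $L_s$ is unchanged for $s\ne r$, while $L_r$ is multiplied by the *loop factor*
$$q_{aa_1}q_{a_1a_2}\cdots q_{a_{l-1}a}. \tag{3.1}$$

Any finite number of bursts can be inserted. Since the two models agree on $Q[T]$ at every record,
$$\int L_r(\omega)\,g\,d\sigma=0 \tag{3.2}$$
whenever $g$ is a finite product of loop factors, including the empty product. These products are bounded and closed under multiplication. By the functional monotone class theorem, (3.2) holds for every bounded $g$ that is measurable for the $\sigma$-field $\mathcal C$ they generate.

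*Step 2: Loop factors determine the rates.* At a given position, put $n_b=1$ in case (a). In case (b), let $n_b=\sum_{b'}q_{bb'}$, which is nonrandom and common to the two models. In both cases $M_{bb'}=q_{bb'}/n_b$ is a positive matrix with equal row sums.

Thus $M$ is a scalar multiple of a positive stochastic matrix. The powers of that stochastic matrix converge to a positive matrix with equal rows. Consequently
$$q_{ab}=n_a\lim_{l\to\infty}\frac{M_{ab}\,(M^l)_{ba}}{(M^l)_{aa}}. \tag{3.3}$$
The numerator and the denominator are sums over closed walks from $a$. They are therefore linear combinations of loop factors, with the same nonrandom coefficients in both models. Hence $q_{ab}$ and $\nu_r=\sum_bq_{ab}$ are $\mathcal C$-measurable at every position.

*Step 3: Division.* By Step 2, each rate in the product in (2.1) is $\mathcal C$-measurable. By condition 4, the integrals in (2.1) are limits in $L^1(|\sigma|)$ of Riemann sums. So $L_r(\omega)$ agrees $|\sigma|$-almost everywhere with a $\mathcal C$-measurable function.

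Take $g=1/\max\{L_r(\omega),\varepsilon\}$ in (3.2) and let $\varepsilon\to0$. Since $L_r(\omega)>0$, bounded convergence gives $\int d\sigma=0$. Q.E.D.

For example, consider the diagram in Figure 2.

```
X ───> Y          X <──> Y
```
Figure 2. A confounded treatment

If $X$ is revolving, Theorem 2 identifies $Q[\{Y\}]$, which is the effect of an arbitrary plan.

The simplest case has a short closed form. Let $X$ be binary, start at 0, and be reviewed at a constant rate $\nu$. Let the plan switch to 1 at time $s$. Let $p_k$ be the observed density $Q[\{X,Y\}]$ at the record consisting of $k$ reviews at time $s$ that keep level 0, followed by one at time $s$ that sets level 1. If $\kappa<1$ is the hidden probability of keeping level 0, then $p_k=\nu^{k+1}e^{-\nu\tau}E[m\,\kappa^k(1-\kappa)]$. Summing the geometric series gives
$$E[\psi(Y)|\check x]=e^{\nu\tau}\sum_{k=0}^\infty \nu^{-k-1}p_k. \tag{3.4}$$
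In this special case the review times act as an instrument. Under (a) in general they do not, since they share hidden causes with $Y$.

### 3.2. Revolving door criterion

We now show that the three rules exhaust what can be done to identify a causal effect.

**DEFINITION 5.** (*Revolving door criterion*)

A process diagram satisfies the revolving door criterion relative to $(X,Y)$ if, for every hedge $(F,C)$, the set $F\setminus C$ contains a revolving process. □

**THEOREM 3.**

Consider the models of Definition 1 that satisfy the marked restrictions. If $G$ satisfies the revolving door criterion relative to $(X,Y)$, then the causal effect of every plan for $X$ is identifiable. Otherwise there are two models with the same observed distribution whose causal effects differ for every plan. The criterion can be tested in time polynomial in the size of $G$. □

**PROOF.** *Sufficiency.* Integrating out the processes outside $D$ in (2.3), we find that the effect is the integral of $Q[D]=\prod_CQ[C]$, where $C$ runs over the districts of $G[D]$.

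Fix $C$. Start from $T=V\cup\{Y\}$ and delete all revolving processes outside $C$. By Theorem 2, $Q[T]$ remains identifiable. Then repeat two operations until $T$ stops shrinking:

- replace $T$ by the set of ancestors of $C$ in $G[T]$;
- replace $T$ by the district of $G[T]$ that contains $C$.

By Theorem 1, $Q[T]$ is identifiable throughout. If the final $T$ differs from $C$, then $(T,C)$ is a hedge that violates the criterion. Conversely, if $(F,C)$ violates the criterion, then $F\subset T$ at every step. Hence the criterion holds exactly when every run ends at $T=C$. This proves sufficiency and gives the polynomial test.

*Necessity.* Let $(F,C)$ be a hedge such that $B=F\setminus C$ contains no revolving process. Note that $Y\notin B$, since no arrow leaves $Y$. We construct models $\mathcal M_\varepsilon$ for small $\varepsilon\ge0$.

Unless stated otherwise, each process follows the *baseline* mechanism: it is reviewed at rate 1 and its new level is uniform. Processes outside $B$ will always have review rate 1, so all marked restrictions will hold.

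*Step 1: Hidden variables.* Choose a bidirected spanning tree of $G[F]$, orient it arbitrarily, and give its edges independent variables uniform on the unit circle. Let $\xi_r$ be the product of the variables on edges entering $r$ and the conjugates of those on edges leaving $r$. For integers $j_r$,
$$E\prod_{r\in F}\xi_r^{\,j_r}=\begin{cases}1&\text{if all }j_r\text{ are equal},\\0&\text{otherwise}.\end{cases} \tag{3.5}$$

Independently, give fair signs to the edges of a bidirected spanning tree of $G[C]$. Let $\zeta_r$ be the product of the signs at $r$, an empty product being 1. For $A\subset C$, the mean of $\prod_{r\in A}\zeta_r$ is 1 if $A$ is $\emptyset$ or $C$, and is 0 otherwise.

Let $U_r$ consist of the variables on the edges at $r$ and a private uniform variable on $[-1,1]$. Then condition 1 holds.

*Step 2: The first half of the time interval.* For each $r\in B$, choose a child $c(r)$ on a shortest directed path to $C$ in $G[F]$. Choose disjoint intervals $I_r\subset[0,\tau/2]$, with $I_r$ before $I_{c(r)}$ whenever $c(r)\in B$.

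The Appendix constructs a complex function $z_r$ of the path of $r$ on $I_r$ with three properties. It is Lipschitz for $d$. Its modulus lies between two positive constants. Its baseline mean is zero, given any level at the start of $I_r$. For $r\in F$ put
$$w_r=\varepsilon\,\xi_r\Big/\prod_{s\in B:\,c(s)=r}z_s .$$

For $r\in B$, we give the record of $r$ on $[0,\tau/2]$ the density $1+2\operatorname{Re}(w_rz_r)$ relative to the baseline. For small $\varepsilon$ this density lies in $[1/2,3/2]$. It is realized by the Doob transform, with rates
$$q_r(b|t,v,x)=\frac{h(t,b,x)}{|S_r|\,h(t,v_r,x)} .$$
Here $h(t,b,x)$ is the baseline conditional mean of the density, with $w_r$ held fixed, given the path of $r$ before $t$ and level $b$ at $t$.

Before $I_r$ we have $h=1$, and by the start of $I_r$ the value $w_r$ is determined by $U_r$ and the past of the parents of $r$. After $I_r$, $h$ does not depend on $b$. Thus the rates do not anticipate, and they equal the baseline rates outside $I_r$. They are continuous in $(t,x)$, because the $z_s$ are Lipschitz and baseline continuations from nearby times can be coupled by a time shift.

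For $r\in C$, choose real $\gamma_r$ of equal modulus with $\prod_{r\in C}\gamma_r=-2\varepsilon^{|F|}$, and put
$$\beta_r=2\operatorname{Re}w_r+\gamma_r\zeta_r.$$
For small $\varepsilon$ we have $|\beta_r|\le1$. Let $\eta_r=1$ if the private uniform variable of $r$ is below $\beta_r$, and $\eta_r=-1$ otherwise. This sign has conditional mean $\beta_r$ and is continuous in probability as a function of the path.

Relative to independent baseline records and fair signs, the joint density of the first-half records and $(\eta_r)_{r\in C}$ is
$$E\Big[\prod_{r\in B}\{1+2\operatorname{Re}(w_rz_r)\}\prod_{r\in C}(1+\eta_r\beta_r)\Big]=1+\Big(2\varepsilon^{|F|}+\prod_{r\in C}\gamma_r\Big)\prod_{r\in C}\eta_r=1, \tag{3.6}$$
where the expectation is over $\xi$ and $\zeta$. To check this, expand the product and use (3.5). In the two terms with all $j_r=1$ or all $j_r=-1$, every $z_s$ cancels, leaving $\varepsilon^{|F|}\prod\eta_r$ each. The terms with all $j_r=0$ contribute $1+\prod\gamma_r\eta_r$.

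Under a plan for $X$, the factors with $r\in B\cap X$ are removed from (3.6). At least one is removed, so only the terms with all $j_r=0$ survive. Hence, under every plan,
$$E\prod_{r\in C}\eta_r=-2\varepsilon^{|F|}. \tag{3.7}$$

*Step 3: The second half of the time interval.* We now transmit (3.7) to $Y$. Put $\eta_r=1$ for $r\in D\setminus C$. For $r\in D\setminus\{Y\}$, choose a child $e(r)$ on a shortest directed path to $Y$ in $G[D]$. Choose disjoint intervals $I'_r\subset[\tau/2,\tau]$, with $I'_r$ before $I'_{e(r)}$ whenever $e(r)\neq Y$. We define recursively
$$\mu_r=\eta_r\prod_{s:\,e(s)=r}y_s\qquad(r\in D),$$
where $y_s\in[-1,1]$ is a function of the path of $s$ on $I'_s$, specified below.

Take a nonzero function $\chi:S_r\to[-1,1]$ with sum zero, and a nonzero continuous function $g$ supported in $I'_r$ with $0\le g\le1/2$. On $I'_r$, review $r$ at rate 1 and choose level $b$ with probability $\{1+\mu_rg(t)\chi(b)\}/|S_r|$. Given the signs and the history up to the start $t_*$ of $I'_r$, the mean of $\chi(x_r(t))$ is
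$$e^{-(t-t_*)}\chi(x_r(t_*))+\mu_rH(t),\qquad H(t)=\frac{\sum_b\chi(b)^2}{|S_r|}\int_{t_*}^te^{-(t-u)}g(u)\,du .$$

The functions $H(t)$ and $e^{-t}$ are linearly independent on $I'_r$. So there is a bounded $\varphi$ on $I'_r$ with
$$\int|\varphi|\le1,\qquad \int\varphi(t)e^{-t}dt=0,\qquad \kappa_r:=\int\varphi H\ne0 .$$
Put $y_r=\int\varphi(t)\chi(x_r(t))\,dt$. It is Lipschitz for $d$, and its conditional mean is $\kappa_r\mu_r$. Finally, let $Y=\pm1$ have conditional mean $\mu_Y$. All conditions of Definition 1 hold.

The second-half records and $Y$ are generated from the first-half records and the signs by a mechanism that does not involve $\varepsilon$. By (3.6), $\mathcal M_\varepsilon$ and $\mathcal M_0$ therefore have the same observed distribution.

Under a plan, compute $E\mu_Y$ by repeatedly replacing the latest remaining $y_r$ with its conditional mean. Each $r\in D\setminus\{Y\}$ occurs once, so (3.7) gives
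$$E[Y|\check x]=-2\varepsilon^{|F|}\prod_{r\in D\setminus\{Y\}}\kappa_r .$$
This is zero in $\mathcal M_0$ and nonzero for $\varepsilon>0$. Q.E.D.

In Figure 1 we have $D=\{Z,Y\}$, and the only hedge is $(\{X_2,Y\},\{Y\})$. Thus the joint effect is identifiable if and only if $X_2$ is revolving. The treatment $X_1$ is handled through the front door $Z$ and needs no restriction.

The revolving process need not be a treatment. In the diagram $W\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$, the only hedge is $(\{W,X,Y\},\{Y\})$. It is enough that the upstream process $W$ be revolving.

Recording the reviews that change nothing is essential. Apply the construction above to any hedge, ignoring the marks. Then raise the rates $q_r(v_r|t,v,x)$ until every review rate equals one common constant. Every process now satisfies both (a) and (b), and the distributions of the paths and $Y$ are unchanged. Hence, if only changes of level are recorded, every hedge prevents identification.

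### 3.3. Estimation of the causal effect

Theorem 2 uses densities at records with ties. We now determine what this costs statistically.

Consider Figure 2 under restriction (a), with level set $S$ and $Y\in[0,1]$. The process $X$ may be a vector of settings that are reviewed together. Let $m(x)$ be the conditional mean of $Y$. Fix $0<\lambda<\Lambda$ and $\ell>0$. Let $\mathcal P$ be the class of models in which $\lambda\le q\le\Lambda$ and
$$E|q(b|t,a,x)-q(b|t',a,x')|\le\ell\{|t-t'|+d(x,x')\},\qquad E|m(x)-m(x')|\le\ell\,d(x,x'). \tag{3.8}$$

**THEOREM 4.**

Let $\check x$ be a plan that is not constantly at the starting level, and put $\theta=E[Y|\check x]$. There are constants $c_1,c_2>0$ such that, for all large $N$,
$$e^{-c_1\sqrt{\log N}}\le\inf_{\hat\theta}\sup_{\mathcal P}E|\hat\theta-\theta|\le e^{-c_2\sqrt{\log N}}, \tag{3.9}$$
where $\hat\theta$ ranges over estimators based on $N$ independent units. The upper bound is attained by a weighted mean $N^{-1}\sum_iY_i\,g(\omega_i)$, whose weight function depends only on $N$, the plan and the class $\mathcal P$. □

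**PROOF.** The letter $K$ denotes constants that depend only on the plan and the class, and may change from line to line. Let $\omega_0$ be the record consisting of the $J\ge1$ changes required by the plan. Put $p=Q[\{X,Y\}]$.

*Upper bound.* At a position in $\omega_0$ with current level $a$, let $c$ be the vector of loop factors
$$c_b=q_{ab}q_{ba},\qquad c_{bb'}=q_{ab}q_{bb'}q_{b'a}.$$
It lies in a fixed closed cube in the positive orthant. The matrix $A_{bb'}=c_{bb'}/c_{b'}$ has Perron root $\nu$ and right Perron vector $h_b=q_{ab}$, and $q_{bb'}=A_{bb'}h_{b'}/h_b$. The Perron root of a positive matrix is simple. Hence $\nu$ and $1/q_{ab}$ are values at $c$ of fixed functions that are real analytic on the positive orthant.

Each such function extends holomorphically to a product of ellipses around the cube. Its tensor Chebyshev coefficients therefore decay geometrically in the total degree (see Trefethen [16]). Grouping by total degree, we can write it as $\sum_{j\ge0}P_j$, where, for some $\rho<1$:

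- $P_j$ is a polynomial of degree at most $j$;
- $|P_j|\le K\rho^{2j}$ on the cube;
- the absolute values of the coefficients of $P_j$ sum to at most $K^{j+1}$.

Now $1/L_X(\omega_0)$ is $\exp(\int\nu\,dt)$ times $J$ reciprocal rates. In this expression replace every series $\sum P_j$ by $\sum z^jP_j$, and call the result $\Phi(z)$. It is holomorphic and bounded by $K$ on $|z|\le1/\rho$. If $\Phi_k$ is the sum of its Taylor coefficients of orders $0,\dots,k$, then
$$|\Phi_k-1/L_X(\omega_0)|\le K\rho^k .$$

On expansion, $\Phi_k$ is a sum of time integrals of products of at most $k$ loop factors, each of length at most three. The coefficients are nonrandom, and their total absolute mass is at most $K^k$ for $k\ge1$. Indeed, replacing each $P_j$ by its coefficient bound gives a majorant series that converges for some fixed $z>0$.

Multiply by $m(\check x)L_X(\omega_0)$ and take expectations. By (3.1), each product of loop factors yields a value of $p$. Thus there is a known signed measure $\Gamma_k$ on records with at most $J+3k$ reviews such that
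$$\Big|\theta-\int p\,d\Gamma_k\Big|\le K\rho^k,\qquad\|\Gamma_k\|\le K^k. \tag{3.10}$$

For such a record $\omega$ with $n$ reviews, and $0<\delta<1$, let $R(\omega)$ be the set of records with the same labels and with times
$$t'_i\in(1-\delta)t_i+\delta\tau\Big(\frac{i-1}{n},\frac in\Big),\qquad i=1,\dots,n .$$
These intervals are disjoint, ordered and contained in $(0,\tau)$, so $R(\omega)$ has volume $(\delta\tau/n)^n$. On $R(\omega)$, each time moves by at most $\delta\tau$, and the path moves by at most $n\delta\tau$. Comparing the factors in (2.1) and $m$ one at a time and using (3.8), we get $|p-p(\omega)|\le K^k\delta$ there. Define
$$g_k(\omega')=\int\frac{1\{\omega'\in R(\omega)\}}{\operatorname{vol}R(\omega)}\,\Gamma_k(d\omega).$$

Choose $\delta=e^{-K'k}$ with $K'$ sufficiently large. Then
$$|E[Yg_k]-\theta|\le K\rho^k,\qquad |g_k|\le e^{Kk^2}.$$
The weighted mean has expected error at most $K\rho^k+e^{Kk^2}/\sqrt N$. Taking $k=\lfloor\sqrt{\log N/(4K)}\rfloor$ proves the upper bound.

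*Lower bound.* Let $k$ be large and $\delta=e^{-k}$. Let $W$ be binomial with parameters $k$ and $1/2$, and take $U=\lambda+(\Lambda-\lambda)W/k$ as the hidden variable of both vertices. Set $q_{aa}=\lambda$, and $q_{ab}=U$ for $b\ne a$. Then (a) holds.

Put $\alpha=\tau(|S|-1)$ and $f(u)=e^{\alpha u}/u$. Consider two models in which $Y$ is Bernoulli with mean
$$m^\pm(x)=\tfrac12\pm\epsilon\,\{\delta-d(x,\check x)\}_+\,(-1)^Wf(U).$$
For a small constant $\epsilon>0$, independent of $k$, both belong to $\mathcal P$.

The mean of $(-1)^Wf(U)$ is $\pm2^{-k}$ times a $k$-th finite difference. Hence, for some $u\in[\lambda,\Lambda]$,
$$|\theta^+-\theta^-|=2\epsilon\delta\Big(\frac{\Lambda-\lambda}{2k}\Big)^k|f^{(k)}(u)|\ge e^{-Kk}. \tag{3.11}$$
For the inequality, write $f(u)=1/u+\int_0^\alpha e^{su}ds$. This gives $|f^{(k)}(u)|\ge k!/(2\Lambda^{k+1})$ for large $k$.

If a record has $n'$ actual changes of level, then $L_X$ is $U^{n'}e^{-\alpha U}$ times a factor free of $U$. The difference between the two observed densities is therefore proportional to
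$$\{\delta-d(x_\omega,\check x)\}_+\,E[(-1)^WU^{n'-1}].$$
The second factor vanishes for $1\le n'\le k$. For large $k$, the first vanishes when $n'=0$, because the plan leaves the starting level. So the observed distributions differ only on the event that $n'>k$ and $d(x_\omega,\check x)<\delta$.

On this event, group the first $k$ sojourns at a level into consecutive pairs. At most $J$ pairs contain a switching time of the plan in their interior. In every other pair, one sojourn disagrees with the plan throughout, and so is shorter than $\delta$. For large $k$, at least $k/3$ of the first $k$ sojourns are thus shorter than $\delta$.

Given $U$, the sojourns are independent exponential variables with rate at most $|S|\Lambda$. The event therefore has probability at most
$$2^k(|S|\Lambda\delta)^{k/3}\le e^{-k^2/4}.$$
Take $k=\lceil2\sqrt{\log(2N)}\rceil$. The two distributions of the sample are then within total variation distance $1/2$. Hence any estimator has expected error at least $|\theta^+-\theta^-|/4$ in one of the two models, and (3.11) proves the lower bound. Q.E.D.

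In particular, the proof gives the identifying expression $\theta=\lim_kE[Yg_k(\omega)]$, with convergence uniform over $\mathcal P$. Theorem 4 concerns Figure 2 only. We do not determine rates for the other diagrams covered by Theorem 3.

## Appendix

**[Graph terminology]**

If there is an arrow $r\to s$, then $r$ is a parent of $s$ and $s$ is a child of $r$. A vertex is an ancestor of a set $C$ if it has a directed path to $C$, possibly of length zero. The subgraph induced by $T$ is $G[T]$. Its districts are its connected components with respect to the bidirected edges.

**[Construction of $z_r$]**

Let $I=[s,s']$ with $s<s'$. Let $P_t$ be the transition matrix of the baseline level process, and let $E_a$ denote baseline expectation given level $a$ at time $s$. For small $\delta<(s'-s)/2$, the matrix $A_\delta=\delta^{-1}\int_0^\delta P_t\,dt$ is close to the identity. For a real function $f$ of the level, put
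$$J_f(x)=\delta^{-1}\int_s^{s+\delta}(A_\delta^{-1}f)(x(t))\,dt .$$
Then $J_f$ is bounded and Lipschitz for $d$, and $E_aJ_f=f(a)$. If $f>0$, we may choose $\delta$, depending on $f$, so that $J_f\ge\frac12\min f$.

Let $O$ be the time spent at one fixed level during the second half of $I$. Put $f_1(a)=E_aO$ and $u=O-J_{f_1}$. Since $O$ has positive conditional variance given the first half of $I$, the function $f_2(a)=E_au^2$ is positive. Define
$$z=u+i\,(u^2-J_{f_2}).$$
This function is bounded and Lipschitz, and $E_az=0$ for every $a$. If $u^2\le\frac14\min f_2$, then $|\operatorname{Im}z|\ge\frac14\min f_2$. Hence $|z|$ is bounded away from zero.
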